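\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Optimal Size of Type Partitions in Infinite Bayesian Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many cells a partition of the type space needs so that every equilibrium of the discretized game is an $\eps$-Bayesian Nash Equilibrium ($\eps$-BNE) of the infinite game. The cells can be arbitrary measurable sets chosen with full knowledge of the game. Consider two players with independent uniform types and utilities in $[-1,1]$. With four actions each and continuous utilities, the worst-case number of cells is $2^{\Theta(1/\eps^2)}$. For scalar types, we find its logarithm, up to absolute constants, for every concave modulus of continuity. With at most eight actions and $\alpha$-H\"older utilities on $d$-dimensional types, the number is $\Theta(\eps^{-d/\alpha})$, so the uniform grid is worst-case optimal among all partitions. The lower bounds hold for common-interest games and survive perturbations of the utilities. In contrast, continuous zero-sum games with a fixed number of actions need only polynomially many cells in $1/\eps$.
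\end{abstract}

\section{Introduction}
Bayesian games \cite{harsanyi} with continuous types model private values, costs, and signals, and they are often solved by grouping the types into finitely many cells.
Huang and Zhu \cite{hz} support this practice for finite actions and continuous utilities by showing that equilibria on uniform grids converge to a BNE along a subsequence.
They note that other discretization schemes and higher-dimensional types can be used, and that their theorem guarantees nothing at a finite level.
Error bounds in terms of the mesh have since been obtained for subnetwork zero-sum games \cite{zch}, aggregative games \cite{zcq}, and auctions \cite{bfo}.
Work on game abstraction (see, e.g., \cite{ks}) fits the cells to the game and bounds the error of every equilibrium of the smaller game.
These error bounds give sufficient numbers of cells. To our knowledge, matching lower bounds for cells that are fitted to the game have not been shown.

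In this paper, we prove such lower bounds.
We call a partition \emph{$\eps$-sound} if every equilibrium of the discretized game, played cell by cell, is an $\eps$-BNE of the infinite game.
Take independent uniform types on $[0,1]$, four actions per player, and utilities in $[-1,1]$ with a concave modulus of continuity $\omega$. We show that the logarithm of the worst-case size of the smallest $\eps$-sound partition is
\begin{equation}\label{eq:Phi}
\Phi_\omega(\eps):=\min_{j\in\{0,1,2,\dots\}}\Big\{j+\frac{\omega(2^{-j})^2}{\eps^2}\Big\},
\end{equation}
up to absolute multiplicative and additive constants.
Under continuity alone, as assumed in \cite{hz}, the size is $2^{\Theta(1/\eps^2)}$.
For $\alpha$-H\"older utilities, uniform types on $[0,1]^d$, and at most eight actions, we determine the size itself up to a factor that depends on $d$ and $\alpha$, and the uniform grid attains it.
These lower bounds assert that a small partition has \emph{some} inaccurate equilibrium. Its other equilibria may be accurate.

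The closest earlier results concern the weak regularity lemma of Frieze and Kannan \cite{fk}, whose proof we adapt for our general upper bound.
Lov\'asz and Szegedy \cite{ls} show that a weakly regular partition can require $2^{\Omega(1/\eps)}$ cells, and Conlon and Fox \cite{cf} obtain the optimal $2^{\Omega(1/\eps^2)}$.
Their bounds do not imply ours, because weak regularity asks for accurate payoffs at all strategy pairs, whereas soundness concerns equilibria only.
The difference is exponential. Any continuous kernel is the utility of a two-action zero-sum game, and we show that all such games have sound partitions of polynomial size.

Our construction forces a sound partition to learn one bit of the type after another.
If the cells nearly determine one bit, then the discretized game has an equilibrium in which the players coordinate on that bit. This equilibrium is accurate only if the cells nearly determine the next bit.
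Forcing successive refinements is an idea of Gowers \cite{gowers}, and we locate the equilibria in sets closed under best responses, in the spirit of \cite{bw}.
To fit $1/\eps^2$ bits into a bounded utility, we use the complex Riesz products of Salem and Zygmund \cite{sz}. A standard level-one inequality \cite{od} keeps the errors from accumulating.

\section{Bayesian Games with Partitioned Types}
A game $\Gamma$ has finite action sets $\mathcal X,\mathcal Y$ of sizes $L,H$, and we write $M:=\max\{L,H\}$.
Each player's type lies in $\Theta:=[0,1]^d$, where $d=1$ unless stated otherwise.
The types have a continuous joint density $b$ with positive marginals. We say that they are \emph{uniform} if $b\equiv1$.
The utilities $\bar u^{x,y},\bar v^{x,y}:\Theta^2\to[-1,1]$ are continuous. The game has \emph{common interest} if $\bar v=\bar u$ and is \emph{zero-sum} if $\bar v=-\bar u$.
An \emph{$\eta$-perturbation} of $\Gamma$ is a game with the same actions and prior whose utilities differ from those of $\Gamma$ by at most $\eta$ everywhere.

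A \emph{modulus} is a continuous, non-decreasing, concave function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$.
The game has modulus $\omega$ if every utility changes by at most $\omega(t)$ between points of $\Theta^2$ at sup-distance $t$.

A strategy $\sigma_p$ of player $p$ is a measurable map from types to mixed actions. The first player's expected utility is
\[
U_1(\sigma_1,\sigma_2):=\sum_{x,y}\int_{\Theta^2}b(\theta_1,\theta_2)\,\bar u^{x,y}(\theta_1,\theta_2)\,\sigma_1(x|\theta_1)\,\sigma_2(y|\theta_2)\,d\theta_1d\theta_2,
\]
and $U_2$ is defined in the same way from $\bar v$. As in \cite{hz}, a strategy pair is an \emph{$\eps$-BNE} if neither player $p$ can raise $U_p$ by more than $\eps$ by deviating.

A \emph{partition} $\cP=(\cP_1,\cP_2)$ divides each player's type space into finitely many measurable cells. Its \emph{size} is $\max\{|\cP_1|,|\cP_2|\}$.
The discretized game $\Gamma_\cP$ is obtained by allowing only strategies that are constant on cells. Equivalently, its types are the cells and its utilities are conditional averages.

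\begin{definition}[Sound Partition]
A partition $\cP$ is $\eps$-sound for $\Gamma$ if every equilibrium of $\Gamma_\cP$ is an $\eps$-BNE of $\Gamma$. The least size of such a partition is denoted by $N(\Gamma,\eps)$.
\end{definition}

Soundness is the guarantee needed when the finite game is passed to a solver that may return any equilibrium, as in Algorithm~1 of \cite{hz}.
That algorithm evaluates the utilities at grid points instead of averaging them. To cover this variant for uniform types, we call a finite game a \emph{sampled game} on $\cP$ if it is obtained by choosing one representative type in each cell and evaluating the utilities at the representatives.
The following standard estimate is our benchmark.

\begin{lemma}[Uniform Grid]\label{lem:grid}
Let $\Gamma$ have uniform types and modulus $\omega$, and let $\cP$ divide each type space into $q^d$ equal cubes. Then every equilibrium of $\Gamma_\cP$, or of a sampled game on $\cP$, is a $2\omega(1/q)$-BNE of $\Gamma$.
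\end{lemma}
\begin{proof}
Replace the utilities on each product of two cubes by their average or their sampled value. Types in one cube become interchangeable, so the equilibrium is an exact BNE of the modified game. No utility has changed by more than $\omega(1/q)$.
\end{proof}

\subsection{Reformulation in Operator Form}
In our lower bounds, the types are uniform and each action set is $\{\pm1\}^2$ or $\{\pm1\}^3$.
For a strategy pair, let $f_r(\theta_1)$ and $g_r(\theta_2)$ be the means of the $r$-th signs $x_r$ and $y_r$. These can be arbitrary measurable functions with values in $[-1,1]$.
Norms and inner products refer to Lebesgue measure, and a kernel $S$ acts by $(Sg)(\theta_1):=\int S(\theta_1,\theta_2)g(\theta_2)d\theta_2$.

\begin{definition}[Relay]
Let $\beta\in(0,1)$. A $\beta$-relay of length $k$ consists of measurable functions $\psi_0\equiv1,\psi_1,\dots,\psi_k:\Theta\to\{\pm1\}$ and bounded measurable kernels $C,S$, with $C$ symmetric, such that
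\begin{enumerate}
\item[(R1)] $C\psi_i=\psi_i$ for $0\le i\le k$, and $S\psi_i=\psi_{i+1}$ for $0\le i<k$;
\item[(R2)] $S$ has operator norm at most $1$ on $L^2(\Theta)$;
\item[(R3)] if $\|\Delta\|_\infty\le2$ and $\|\Delta\|_1\le\beta$, then $\|C\Delta\|_2\le\sqrt\beta/8$ and $\|S\Delta\|_2\le\sqrt\beta/8$.
\end{enumerate}
\end{definition}

Given a relay, put $\kappa:=\sqrt\beta/8$ and $\delta:=\kappa\beta/64$, and define
\begin{equation}\label{eq:w}
w^{x,y}(\theta_1,\theta_2):=x_1y_1C(\theta_1,\theta_2)+\kappa\,x_2y_1S(\theta_1,\theta_2)+\kappa\,y_2x_1S(\theta_2,\theta_1).
\end{equation}
The expectation of $w$ under a strategy pair is
\begin{equation}\label{eq:W}
W=\ip{f_1}{Cg_1}+\kappa\ip{f_2}{Sg_1}+\kappa\ip{g_2}{Sf_1}.
\end{equation}
Thus, if the opponent's first sign follows $\psi_i$, the first term rewards a player for following $\psi_i$ too, and his second sign is rewarded for following $\psi_{i+1}$.
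We say that a game \emph{realizes the relay at scale} $\lambda>0$ if $|U_p/\lambda-W|\le\delta$ for both players and all strategy pairs.

\section{Construction of Relays}
We need two relays. The first has large kernels and few jumps.

\begin{lemma}[Walsh Relay]\label{lem:walsh}
Let $k\ge1$ and $\beta\le1/(64(k+1))$. There are orthonormal step functions $\psi_0\equiv1,\psi_1,\dots,\psi_k:[0,1]\to\{\pm1\}$, each with at most $2k$ jumps, that form a $\beta$-relay with
\[
C:=\sum_{i=0}^k\psi_i(\theta_1)\psi_i(\theta_2),\qquad S:=\sum_{i=1}^k\psi_i(\theta_1)\psi_{i-1}(\theta_2).
\]
\end{lemma}
\begin{proof}
Choose $r$ with $k+1\le2^r\le2k$. Take $k+1$ distinct Walsh functions of the first $r$ binary digits, starting with the constant function. Orthonormality gives (R1) and (R2). Since $|\ip{\Delta}{\psi_i}|\le\|\Delta\|_1\le\beta$, both squared norms in (R3) are at most $(k+1)\beta^2\le\beta/64$.
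\end{proof}

The second relay has kernels of size only $O(\sqrt k)$.
Let $\psi_0\equiv1$ and $\psi_i(\theta):=\sgn\cos(2^{i-1}\pi\theta)$ for $1\le i\le k$, with $\sgn0:=1$. These are the digits of the Gray code.
The function $\psi_i$ jumps exactly at the odd multiples of $2^{-i}$. Hence $\psi_1,\dots,\psi_k$ are independent uniform signs, and no two of them jump at the same point.
Divide $\{0,\dots,k\}$ into the blocks $I_l:=\{i:2^l\le k-i+1<2^{l+1}\}$, where $1\le2^l\le k+1$. Put $s_l:=4\cdot2^{l/2}$ and
\[
R(z_0,\dots,z_k):=\sum_lR_l(z),\qquad R_l(z):=s_l\operatorname{Im}\prod_{i\in I_l}\Big(1+\frac{\sqrt{-1}\,z_i}{s_l}\Big).
\]
Since $|I_l|\le2^l$, the product and all its subproducts have absolute value at most $e^{1/32}<2$ on $[-1,1]^{k+1}$. On this cube, therefore,
\begin{equation}\label{eq:Rbounds}
|R_l|\le8\cdot2^{l/2},\qquad|\partial R/\partial z_i|\le2.
\end{equation}
Define
\begin{equation}\label{eq:CS}
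C:=R\big((\psi_i(\theta_1)\psi_i(\theta_2))_{i=0}^k\big),\qquad
S:=R\big(0,(\psi_i(\theta_1)\psi_{i-1}(\theta_2))_{i=1}^k\big).
\end{equation}

\begin{lemma}[Riesz Relay]\label{lem:riesz}
For every $k\ge1$, these functions and kernels form a $\beta$-relay with $\beta=10^{-6}$.
\end{lemma}
\begin{proof}
Expanding the products gives $R=\sum_Ac_A\prod_{i\in A}z_i$, where $A$ ranges over the subsets of $\{0,\dots,k\}$ of odd size. We have $c_A=1$ for singletons and $|c_A|\le1/16$ otherwise.
The functions $\psi_A:=\prod_{i\in A}\psi_i$ with $|A|$ odd are orthonormal, because such a set $A$ is determined by $A\setminus\{0\}$.
Writing $A-1:=\{i-1:i\in A\}$, we obtain
\[
Cg=\sum_Ac_A\ip{g}{\psi_A}\psi_A,\qquad Sg=\sum_{A\not\ni0}c_A\ip{g}{\psi_{A-1}}\psi_A.
\]
This proves (R1) and (R2).

Let $\Delta$ be as in (R3), and let $Q$ be its orthogonal projection on the span of $\psi_0,\dots,\psi_k$. The expansions show that $\|C\Delta\|_2^2$ and $\|S\Delta\|_2^2$ are at most $\|Q\|_2^2+\|\Delta\|_2^2/256$.
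Expanding $Q^4$ and using independence gives $\|Q\|_4^4\le3\|Q\|_2^4$. By H\"older's inequality,
\[
\|Q\|_2^2=\ip{\Delta}{Q}\le\|\Delta\|_{4/3}\|Q\|_4\le(2^{1/3}\beta)^{3/4}\,3^{1/4}\|Q\|_2,
\]
so $\|Q\|_2^2\le\sqrt6\,\beta^{3/2}$. Also $\|\Delta\|_2^2\le2\beta$. Both squared norms are thus at most $(\sqrt{6\beta}+1/128)\beta\le\beta/64$.
\end{proof}

Next, we make the kernels continuous. For either relay, extend $\psi_i$ as a constant beyond each end of $[0,1]$, and let $\tilde\psi_i(\theta)$ be its average over $[\theta-h,\theta+h]$.
Then $\tilde\psi_i$ is $(1/h)$-Lipschitz, and each jump contributes at most $h$ to $\|\tilde\psi_i-\psi_i\|_1$.
Let $\tilde C,\tilde S,\tilde w$ be obtained by substituting $\tilde\psi_i$ for $\psi_i$ in the formulas for $C,S,w$.

\begin{lemma}[Smoothed Riesz Relay]\label{lem:smooth}
Let $h=\gamma2^{-k}$ with $0<\gamma<1/2$, and let $K$ be either kernel in \eqref{eq:CS}. Then $\|\tilde K-K\|_1\le4\gamma$ and $|\tilde K|\le64\sqrt{k+1}$.
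Between two points at sup-distance $t$, the kernel $\tilde K$ changes by at most $4t/h$. If $t\le2^{-j}$ with $0\le j\le k$, it also changes by at most $64\sqrt{k-j+1}$.
\end{lemma}
\begin{proof}
There are fewer than $2^k$ jumps in total, so $\sum_i\|\tilde\psi_i-\psi_i\|_1\le\gamma$.
Distinct jumps are more than $2h$ apart, so $\sum_i|\tilde\psi_i'|\le1/h$ almost everywhere.
Applying the derivative bound in \eqref{eq:Rbounds} to each of the two type variables gives the bounds $4\gamma$ and $4t/h$. Summing the first bound in \eqref{eq:Rbounds} over $2^l\le k+1$ gives the bound on $|\tilde K|$.

Now let $t\le2^{-j}$. A block that contains an index $i>j$ satisfies $2^l\le k-j$. Together, such blocks change by at most $\sum_{2^l\le k-j}16\cdot2^{l/2}\le55\sqrt{k-j}$.
The other blocks involve only $\tilde\psi_0,\dots,\tilde\psi_j$. Almost every translate of an interval of length at most $2^{-j}$ contains at most one jump of $\psi_0,\dots,\psi_j$. Averaging over translates gives $\sum_{i\le j}|\tilde\psi_i(\theta)-\tilde\psi_i(\theta')|\le2$ whenever $|\theta-\theta'|\le t$.
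By \eqref{eq:Rbounds}, these blocks change by at most $2(2+2)=8$ in total.
\end{proof}

\section{Discretization and Lower Bounds}
In this section, we show that a sound partition must follow a relay to its end, and then we count its cells.
For a $\beta$-relay, we say that $\cP_p$ \emph{resolves} $\psi_i$ if some function $f:\Theta\to[-1,1]$ that is constant on its cells satisfies $\|f-\psi_i\|_1\le\beta/8$.
Let $T_i$ be the set of strategy pairs of $\Gamma_\cP$ with $\|f_1-\psi_i\|_1\le\beta$ and $\|g_1-\psi_i\|_1\le\beta$.

\begin{lemma}[Forced Refinement]\label{lem:force}
Let $\Gamma$ realize a $\beta$-relay of length $k$ at scale $\lambda$, and let $\cP$ be any partition.
\begin{enumerate}
\item[(a)] If $\cP_1$ and $\cP_2$ both resolve $\psi_i$, then $T_i$ is closed under best responses in $\Gamma_\cP$ and contains an equilibrium of $\Gamma_\cP$.
\item[(b)] If $i<k$ and $T_i$ contains a $\lambda\delta$-BNE of $\Gamma$, then $\cP_1$ and $\cP_2$ both resolve $\psi_{i+1}$.
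\item[(c)] If $\cP$ is $\lambda\delta$-sound, then $\cP_1$ and $\cP_2$ resolve every $\psi_i$, and every $T_i$ contains an equilibrium of $\Gamma_\cP$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $|f|\le1$, then $\|f-\psi_i\|_1=1-\ip{f}{\psi_i}$. If $|\Delta|\le2$ and $e\in L^2(\Theta)$, then
\begin{equation}\label{eq:amgm}
|\ip{\Delta}{e}|\le\tfrac14\|\Delta\|_2^2+\|e\|_2^2\le\tfrac12\|\Delta\|_1+\|e\|_2^2.
\end{equation}
Since \eqref{eq:W} is symmetric in the players, it suffices to argue for player $1$.

(a) Let $f$ be a function that witnesses that $\cP_1$ resolves $\psi_i$. Fix a strategy of player $2$ with $\|g_1-\psi_i\|_1\le\beta$. The coefficient of $f_1$ in \eqref{eq:W} is $Cg_1+\kappa S^*g_2$. By (R1)--(R3), it equals $\psi_i+e$ with $\|e\|_2\le\sqrt\beta/8+\kappa=\sqrt\beta/4$.
Consider a best response in $\Gamma_\cP$, and put $D:=\|f_1-\psi_i\|_1$.
Replacing $f_1$ by $f$ while keeping $f_2$ cannot raise $U_1$, so it raises $W$ by at most $2\delta$. By \eqref{eq:amgm},
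\[
2\delta\ge\ip{f-f_1}{\psi_i+e}\ge\Big(D-\frac\beta8\Big)-\frac12\Big(D+\frac\beta8\Big)-\frac\beta{16}=\frac D2-\frac\beta4.
\]
Hence $D\le\beta/2+4\delta\le\beta$.
The best-response correspondence of the finite game $\Gamma_\cP$ therefore maps the nonempty compact convex set $T_i$ into itself. Kakutani's theorem gives an equilibrium in $T_i$.

(b) At the given pair, $Sg_1=\psi_{i+1}+e$ with $\|e\|_2^2\le\beta/64$.
Suppose that $\cP_1$ does not resolve $\psi_{i+1}$. Then $D:=\|f_2-\psi_{i+1}\|_1>\beta/8$.
In the infinite game, player $1$ can replace $f_2$ by $\psi_{i+1}$ while keeping $f_1$. By \eqref{eq:amgm}, this raises $W$ by
\[
\kappa\ip{\psi_{i+1}-f_2}{\psi_{i+1}+e}\ge\kappa\Big(\frac D2-\frac\beta{64}\Big)>\frac{3\kappa\beta}{64}=3\delta.
\]
Thus $U_1$ rises by more than $\lambda\delta$, which is a contradiction.

(c) Every partition resolves $\psi_0\equiv1$. Apply (a) and (b) alternately.
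\end{proof}

We can now prove the main lower bound. Recall the quantity $\Phi_\omega$ from \eqref{eq:Phi}.

\begin{theorem}[Lower Bound for Every Modulus]\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every modulus $\omega$ and every $\eps\in(0,1)$, there is a common-interest game $\Gamma$ with uniform types on $[0,1]$, four actions per player, and modulus $\omega$ such that
\[
N(\Gamma',\eps)>2^{\,c\,\Phi_\omega(\eps)-1}
\]
for every $(\eps/2)$-perturbation $\Gamma'$ of $\Gamma$, including $\Gamma$ itself.
\end{theorem}
\begin{proof}
Take $\beta=10^{-6}$, so that $\kappa$ and $\delta$ are absolute constants. Put
\[
\gamma:=\frac\delta{16},\qquad\lambda:=\frac\eps\delta,\qquad B:=\frac{128}{\delta^2},\qquad\rho:=B\eps=\frac{8\lambda}\gamma,\qquad k:=\lfloor\Phi_\omega(\rho)\rfloor-1,
\]
and $c:=1/(2B^2)$. Since $\Phi_\omega(\rho)\ge\Phi_\omega(\eps)/B^2$, we have $k/2>c\,\Phi_\omega(\eps)-1$.
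If $k\le0$, the asserted bound is below $1$ and the zero game suffices. Assume that $k\ge1$. By \eqref{eq:Phi},
\begin{equation}\label{eq:room}
\omega(2^{-j})\ge\rho\sqrt{k-j+1},\qquad0\le j\le k.
\end{equation}
Let $\Gamma$ have the common utility $\lambda\tilde w$, built from the Riesz relay of length $k$ with $h=\gamma2^{-k}$.

We first verify the modulus. We use Lemma~\ref{lem:smooth}, the inequalities $1+2\kappa\le2$ and $128\lambda\le\rho/2$, the bound \eqref{eq:room}, and the concavity of $\omega$.
The utility is at most $128\lambda\sqrt{k+1}\le\omega(1)/2\le1$ in absolute value.
Over a distance $t\le2^{-k}$, it changes by at most
\[
8\lambda t/h=\rho\,2^kt\le\omega(2^{-k})\,2^kt\le\omega(t).
\]
Over a distance $t\in(2^{-j-1},2^{-j}]$ with $0\le j<k$, it changes by at most
\[
128\lambda\sqrt{k-j+1}\le\omega(2^{-j})/2\le\omega(t).
\]

Under any strategy pair, the expectations of $\tilde w$ and $w$ differ by at most $8\gamma=\delta/2$. As $\eps/2=\lambda\delta/2$, every $(\eps/2)$-perturbation $\Gamma'$ realizes the relay at scale $\lambda$.
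Let $\cP$ be $\eps$-sound for $\Gamma'$, and put $n:=|\cP_1|$. By Lemma~\ref{lem:force}(c), there are functions $f^1,\dots,f^k$ with values in $[-1,1]$, constant on the cells of $\cP_1$, such that $\ip{f^i}{\psi_i}\ge1-\beta/8$.
For a cell $J$, let $X_J:=\sum_{i=1}^kf^i(J)\psi_i$, regarded as a random variable on all of $\Theta$.
Independence gives $\mathbb E\,e^{sX_J}\le e^{s^2k/2}$ for all real $s$. The maximal inequality for sub-Gaussian variables then yields
\[
(1-\beta/8)k\le\sum_{i=1}^k\ip{f^i}{\psi_i}\le\mathbb E\max_{J\in\cP_1}X_J\le\sqrt{2k\ln n}.
\]
Since $1-\beta/8>\sqrt{\ln2}$, it follows that $n>2^{k/2}$.
\end{proof}

For H\"older utilities, Theorem~\ref{thm:main} gives only some power of $1/\eps$. To obtain the exact order, we use the Walsh relay to create many equilibria, and we let each of them test one binary digit of the type.

\begin{theorem}[Optimality of the Uniform Grid]\label{thm:holder}
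Let $d\ge1$ and $\alpha\in(0,1]$. There is $c_{d,\alpha}>0$ such that the following holds for all sufficiently small $\eps$. Some common-interest game $\Gamma$ with uniform types on $[0,1]^d$, $L=8$, $H=4$, and modulus $t^\alpha$ satisfies
\[
N(\Gamma',\eps)\ge c_{d,\alpha}\,\eps^{-d/\alpha}
\]
for every $(\eps/2)$-perturbation $\Gamma'$ of $\Gamma$. Conversely, the uniform grid with $\lceil(2/\eps)^{1/\alpha}\rceil^d$ cells is $\eps$-sound for every game with uniform types on $[0,1]^d$ and modulus $t^\alpha$.
\end{theorem}
\begin{proof}
The converse is Lemma~\ref{lem:grid}. For the lower bound, put
\[
c_0:=\Big(2\pi d\sum_{r\ge0}(r+1)^42^{-\alpha r}\Big)^{-1},\qquad\xi:=(8d)^{-2},\qquad\eps_m:=\tfrac12c_0\xi\,2^{-\alpha m}.
\]
Let $m$ be the largest integer with $\eps_m\ge\eps$, and let $k:=dm$. It suffices to prove that $N(\Gamma',\eps)\ge2^{dm-1}$ for large $m$. Asymptotic notation below refers to $m\to\infty$.

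Take the Walsh relay of length $k$, applied to the first coordinate of each type, with $\beta=k^{-6}$. Then $\delta=k^{-9}/512$. Let $h:=k^{-12}$ and $\lambda:=k^{-14}$.
Identify the indices $i\in\{1,\dots,k\}$ with the pairs $(l,j)\in\{1,\dots,d\}\times\{1,\dots,m\}$, and set
\[
\varphi_i(\theta):=\sin(2^j\pi\theta^{(l)}),\qquad a_i:=2^{-\alpha m}(m-j+1)^4,\qquad\bar a:=\sum_ia_i\le k^52^{-\alpha m}.
\]
The sign of $\varphi_i$ gives the $j$-th binary digit of the $l$-th coordinate $\theta^{(l)}$. Let $\Gamma$ have the common utility
\begin{equation}\label{eq:holder}
\lambda\tilde w^{x,y}(\theta_1,\theta_2)+c_0\,x_3y_1\sum_{i=1}^ka_i\varphi_i(\theta_1)\tilde\psi_i(\theta_2).
\end{equation}
Both terms are $o(1)$. The first has Lipschitz constant $O(\lambda k/h)=o(1)$, and the second has Lipschitz constant at most $\bar a/h=o(1)$ in $\theta_2$.
Since $\varphi_i$ changes by at most $\pi(2^jt)^\alpha$ over a distance $t$, the choice of $c_0$ makes the second term $\alpha$-H\"older in $\theta_1$ with constant $1/2$. So $\Gamma$ has modulus $t^\alpha$ for large $m$.

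We have $\|\tilde\psi_i-\psi_i\|_1\le2k^{-11}\le\beta$. Hence, in every $(\eps/2)$-perturbation $\Gamma'$,
\[
|U_p/\lambda-W|\le O(k^{-10})+(\bar a+\eps)/\lambda=o(\delta).
\]
For large $m$, the game $\Gamma'$ thus realizes the relay at scale $\lambda$, and $\eps\le\lambda\delta$.

Let $\cP$ be $\eps$-sound for $\Gamma'$, and fix $i=(l,j)$. By Lemma~\ref{lem:force}(c), $T_i$ contains an $\eps$-BNE of $\Gamma'$. This pair is a $2\eps_m$-BNE of $\Gamma$. Let $f_3^i$ be the mean of its third sign.
By orthonormality, $|\ip{g_1}{\tilde\psi_{i'}}-\mathbf 1_{\{i'=i\}}|\le2\beta$ for all $i'$. The coefficient of $f_3^i$ in the expectation of \eqref{eq:holder} is therefore $c_0(a_i\varphi_i+e)$ with $|e|\le2\beta\bar a$.
Changing the third sign to $\sgn\varphi_i$ gains at most $2\eps_m$, so for large $m$,
\[
a_i\int_\Theta|\varphi_i|\,|\sgn\varphi_i-f_3^i|\le\frac{2\eps_m}{c_0}+4\beta\bar a\le2\xi\,2^{-\alpha m}.
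\]
Let $Z_i:=\{f_3^i\varphi_i\le0\}$, and let $|Z_i|$ be its measure. The set $\{|\varphi_i|\le s\}$ has measure at most $s$, so the integral above is at least $\int_{Z_i}|\varphi_i|\ge|Z_i|^2/2$. Consequently,
\[
|Z_i|\le\frac{2\sqrt\xi}{(m-j+1)^2},\qquad\sum_{i=1}^k|Z_i|\le4d\sqrt\xi=\frac12.
\]
Outside $\bigcup_iZ_i$, the cell of $\cP_1$ determines the sign of every $\varphi_i$. The part of any cell outside this union therefore lies in one dyadic cube of volume $2^{-dm}$. These parts have total measure at least $1/2$, so $|\cP_1|\ge2^{dm-1}$.
\end{proof}

The freedom to choose representative types does not avoid these bounds. In this variant, our examples are general-sum, and we do not claim stability under perturbations.

\begin{proposition}[Sampled Games]\label{prop:sampled}
For each of Theorems~\ref{thm:main} and~\ref{thm:holder}, there is a general-sum game with the same types, actions, and modulus that has the following property. If all equilibria of some sampled game on $\cP$ are $\eps$-BNE, then the size of $\cP$ satisfies the lower bound of that theorem.
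\end{proposition}
\begin{proof}
In the constructed utility, give player $1$ only the terms that contain $x_2$ or $x_3$, and give player $2$ only the term that contains $y_2$. The modulus was estimated term by term, so it is preserved.
Now $U_1/\lambda$ and $U_2/\lambda$ are within $\delta$ of $\kappa\ip{f_2}{Sg_1}$ and $\kappa\ip{g_2}{Sf_1}$, respectively. This is all that the proof of Lemma~\ref{lem:force}(b) needs.

In a sampled game, a player's utility depends only on the opponent's first sign and on his own other signs. We may therefore prescribe $f_1$ and $g_1$ on each cell arbitrarily and obtain an equilibrium by choosing the other signs optimally. In particular, $T_i$ contains an equilibrium whenever $\cP_1$ and $\cP_2$ resolve $\psi_i$. This replaces Lemma~\ref{lem:force}(a). The induction and both counting arguments are unchanged.
\end{proof}

\subsection{Algorithm to Construct Sound Partitions}
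Algorithm~\ref{alg} matches Theorem~\ref{thm:main} by splitting cells along profitable deviations. Its analysis is the energy argument of \cite{fk}. We bound the number of cells only and make no claim about running time.

\begin{algorithm}[h]
\textbf{Input} a game $\Gamma$, an accuracy $\eps>0$, and an initial partition $\cP:=\cP^0$\;
\While{some equilibrium of $\Gamma_\cP$ is not an $\eps$-BNE of $\Gamma$}{
Choose a player $p$ and a pure strategy $\pi$ that gains more than $\eps$ at this equilibrium\;
Split every cell of $\cP_p$ according to the action that $\pi$ prescribes\;
}
\textbf{Output} $\cP$\;
\caption{Construct an $\eps$-sound partition\label{alg}}
\end{algorithm}

Let $u:=(b\bar u^{x,y},b\bar v^{x,y})_{x,y}\in L^2(\Theta^2)^{2LH}$. Let $u_\cP$ be its orthogonal projection on the vectors of functions that are constant on products of cells.

\begin{proposition}[Termination]\label{prop:upper}
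Algorithm~\ref{alg} stops after at most $\|u-u_{\cP^0}\|_2^2/\eps^2$ rounds, each of which multiplies the size by at most $M$. In particular, $N(\Gamma,\eps)\le M^{2LH\|b\|_2^2/\eps^2}$ in every dimension $d$.
\end{proposition}
\begin{proof}
Consider a round with equilibrium $(\sigma_1,\sigma_2)$ and, say, $p=1$. Let $\cP'$ be the refined partition, and let $\bar\pi$ be the Lebesgue average of $\pi$ over the cells of $\cP_1$.
The strategy $\bar\pi$ is available in $\Gamma_\cP$, so $U_1(\pi,\sigma_2)-U_1(\bar\pi,\sigma_2)>\eps$.
Let $z$ have the entries $\pi(x|\theta_1)\sigma_2(y|\theta_2)$ in the first player's coordinates and $0$ in the others. Then $\|z\|_2\le1$, and $z$ is constant on products of cells of $\cP'$. Hence
\[
\eps<\ip{u-u_\cP}{z}=\ip{u_{\cP'}-u_\cP}{z}\le\|u_{\cP'}-u_\cP\|_2.
\]
By the Pythagorean theorem, $\|u-u_\cP\|_2^2$ decreases by more than $\eps^2$ in each round. For the last claim, start from one cell per player and use $\|u\|_2^2\le2LH\|b\|_2^2$.
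\end{proof}

\begin{corollary}[Optimal Number of Cells]\label{cor}
Let $\eps\in(0,1)$, and let $\Gamma$ range over the games with uniform types on $[0,1]$ and four actions per player. For every modulus $\omega$,
\[
c\,\Phi_\omega(\eps)-1\le\sup_{\Gamma\text{ with modulus }\omega}\log_2N(\Gamma,\eps)\le64\,\Phi_\omega(\eps).
\]
Without a restriction on the modulus,
\[
c/\eps^2-1\le\sup_\Gamma\log_2N(\Gamma,\eps)\le64/\eps^2.
\]
\end{corollary}
\begin{proof}
If $\cP^0$ is the uniform grid with $2^j$ cells, then $\|u-u_{\cP^0}\|_2^2\le32\,\omega(2^{-j})^2$. Proposition~\ref{prop:upper} gives $\log_2N(\Gamma,\eps)\le j+64\,\omega(2^{-j})^2/\eps^2$, and its last claim gives $\log_2N(\Gamma,\eps)\le64/\eps^2$.
The lower bounds follow from Theorem~\ref{thm:main}. For the second one, take $\omega(t)=\min\{1,2^{\lceil1/\eps^2\rceil}t\}$, for which $\Phi_\omega(\eps)=1/\eps^2$.
\end{proof}

For example, let $\omega(t)=(s+1+\ln(1/t))^{-s}$ with fixed $s>0$. Lemma~\ref{lem:grid} asks for $\exp(\Theta(\eps^{-1/s}))$ cells, whereas the optimal worst-case number is $\exp(\Theta(\eps^{-2/(2s+1)}))$. We do not know whether the lower bounds remain true with two actions per player.

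Finally, the exponential bound fails for zero-sum games. There, a very small set of types can rule out an exploitable strategy.

\begin{proposition}[Zero-Sum Games]\label{prop:zs}
Every zero-sum game with types in $[0,1]$ satisfies $N(\Gamma,\eps)\le2M^2(10M/\eps)^{M^2}$ for $\eps\in(0,1)$.
\end{proposition}
\begin{proof}
Write $U:=U_1$, and denote the two players' strategies by $\sigma$ and $\tau$.
If $\tau_q\to\tau$ in the weak$^*$ topology of $L^\infty$, then $U(\sigma,\tau_q)\to U(\sigma,\tau)$ uniformly in $\sigma$. Indeed, the integrals over $\theta_2$ converge for every $\theta_1$ and $x$, and dominated convergence applies. The same holds with the players exchanged.
A BNE exists, and the pure strategies are weak$^*$ dense because the marginals are atomless \cite{mw}. So the game has a value $V$, and for every $\zeta>0$ there are pure strategies $\sigma^*,\tau^*$ with $U(\sigma^*,\cdot)\ge V-\zeta$ and $U(\cdot,\tau^*)\le V+\zeta$. We choose
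\[
r:=\lceil8M/\eps\rceil,\qquad K:=(r+1)^{M^2},\qquad\mu:=\frac\eps{32K},\qquad\zeta:=\frac{\mu\eps}8.
\]

List as $\sigma^1,\dots,\sigma^K$, with repetitions if necessary, the strategies that are constant on the level sets of $\sigma^*$ and whose probabilities are multiples of $1/r$. Let $\pi^j$ be a pure best response to $\sigma^j$ in $\Gamma$.
Let $E_j$ be the set of $\theta$ for which the fractional part of $q\theta$ lies in $[(j-1)\mu,j\mu)$, and put $E:=\bigcup_{j=1}^KE_j$.
Let $\tau^j$ equal $\pi^j$ on $E_j$ and $\tau^*$ elsewhere.
As $q\to\infty$, the indicator of $E_j$ tends weak$^*$ to the constant $\mu$. For large $q$, each player's type thus lies in $E$ with probability at most $\eps/16$, and
\begin{equation}\label{eq:mix}
U(\sigma,\tau^j)\le(1-\mu)U(\sigma,\tau^*)+\mu U(\sigma,\pi^j)+\zeta\qquad\text{for all }\sigma\text{ and }j.
\end{equation}
The cells of $\cP_2$ are the level sets of $\tau^*$ outside $E$ and the level sets of $(\tau^*,\pi^j)$ inside each $E_j$. Construct $\cP_1$ symmetrically, with $q$ large enough for both players. The size is at most $M+KM^2\le2M^2(10M/\eps)^{M^2}$.

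Let $(\sigma,\tau)$ be an equilibrium of $\Gamma_\cP$, and put $V':=\min_{\tau'}U(\sigma,\tau')$, where $\tau'$ ranges over all strategies of $\Gamma$.
Outside $E$, the strategy $\sigma$ is pointwise within $\ell_1$-distance $M/r\le\eps/8$ of some $\sigma^j$. Hence $|U(\sigma,\cdot)-U(\sigma^j,\cdot)|\le\eps/4$, and so $U(\sigma,\pi^j)\le V'+\eps/2$.
The strategies $\sigma^*,\tau^*,\tau^j$ are available in $\Gamma_\cP$. By \eqref{eq:mix},
\[
V-\zeta\le U(\sigma^*,\tau)\le U(\sigma,\tau)\le U(\sigma,\tau^j)\le(1-\mu)(V+\zeta)+\mu(V'+\eps/2)+\zeta.
\]
Thus $V-V'\le\eps/2+3\zeta/\mu=7\eps/8$. Since $U(\sigma,\tau)\le U(\sigma,\tau^*)\le V+\zeta$, player $2$ gains at most $\eps$ by deviating. The argument for player $1$ is symmetric.
\end{proof}

\end{document}
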